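# How Much Can a Frozen Topic Model Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-tuned model would be cheap to maintain if requests to delete pre-training data could be served by refitting its head. Wei, Malladi, Arora and Sanyal (2025) proposed this for topic models, with a deletion capacity that scales as $1/\sqrt n$ in the vocabulary size $n$. We determine how far this approach can go. Suppose the corpus has $m$ documents of $L$ words, and the task classifies documents of $\ell\le L$ words on topics of probability at least $q$. We show that the capacity of a frozen base of width $k$ is of order $mq\cdot kL\ell/n$, up to a factor $\log(2\ell)$, until it nears $mq$. The impossibility result covers every class of heads of VC dimension $k$, with unlimited memory and computation, even at 60% accuracy. The matching algorithm uses a linear head and needs no anchor words. For documents of constant length the true rate is therefore $1/n$, while for documents of about $\sqrt{n/k}$ words the dependence on the vocabulary disappears. The factor $k$ requires keeping the base hidden, and it is lost if the base is released.

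## 1 Introduction

A pre-trained model is built once and then adapted to many tasks, often by fitting a small head on frozen features. A later request to delete pre-training data concerns the base, which is the expensive part of this pipeline. It is natural to ask whether the head can absorb the request.

Wei et al. (2025) studied this question in topic models. They distinguish a *naive* setting, where the base and the head are both released, from a *realistic* setting, where only their product is released. For the latter they give an algorithm that leaves the base untouched, with deletion capacity $\tilde\Omega(mq/(r\sqrt{nr}))$ for $r$ topics. They take documents to have two words, and they conclude that unlearning for a task is easier than unlearning the whole model.

Their guarantees are sufficient conditions, so they leave open which of these dependencies are real. Known impossibility results do not settle this, because they restrict memory, fix the learner, or apply equally to full retraining (Section 6). *We give matching limits and algorithms for unlearning when the restriction is that the base stays frozen.*

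### 1.1 Overview of Results

We require the released classifier to be accurate and to be $(\epsilon,\delta)$-indistinguishable from its retrained counterpart.

**Main Result 1** (Informal version of Theorems 1 and 2). With a frozen base of width $k$, no algorithm can unlearn more than
$$O\left(mq\cdot\frac{(k\log(2\ell)+\epsilon)\,L\ell}{n}\right)$$
documents. If the base is also released, the limit is $O(mq(1+\epsilon)L\ell/n)$, with no gain from the width.

**Main Result 2** (Informal version of Theorem 3). Given rough word frequencies, a polynomially large corpus and $O(k)$ labelled documents, a linear head on $k\ge 6r$ frozen features can unlearn
$$\Omega\left(mq\cdot\min\left\{1,\frac{kL\ell}{n}\right\}\right)$$
documents, with $\epsilon=0$ and $\delta=e^{-\Omega(k)}$.

These results have three consequences.

1. For two-word documents the capacity is $\Theta(mqk/n)$. At fixed width, a rate of $mq/\sqrt n$ requires documents of $\tilde\Omega(n^{1/4})$ words. Section 4.3 explains how this relates to the guarantee of Wei et al.
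2. For $\ell=L$, the capacity is quadratic in document length. At $L\approx\sqrt{n/k}$, a head can forget a constant fraction of the data on its topics.
3. Unlearning for a classification task is easier, by a factor of order $L$, than unlearning while preserving the topics themselves (Corollary 1).

## 2 Topic Models

### 2.1 Problem Description

The columns of $A\in\mathbb R^{n\times r}$ are distributions over $n$ words. A pre-training document is generated by drawing topic proportions $W\sim\mathcal D$ and then $L\ge2$ independent words from $AW$. The corpus $S$ is a sequence of $m$ independent documents. We write $\mu=\mathbb E[AW]$ for the word frequencies, $R=\mathbb E[WW^\top]$ for the topic covariance, and $Q=ARA^\top$ for the co-occurrence matrix.

### 2.2 Downstream Adaptation

**Definition 1** (Task). A task is a distribution over pairs $(W,y)$ with $y\in\{\pm1\}$, where $W$ is supported on topics $j$ with $\mathbb E_{\mathcal D}[W_j]\ge q$. A labelled document consists of $y$ and $\ell$ independent words from $AW$. We write $x\in\mathbb R^n$ for its word counts divided by $\ell$, and $\mathrm{err}(f)$ for the probability that a classifier $f$ mislabels it.

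**Assumption 1** (Rough word frequencies). The algorithms know a vector $\nu$ with $\nu_i\ge\max\{\mu_i,q/n\}$ for all $i$ and $\sum_i\nu_i\le4$.

For example, any public distribution $\tilde\mu\ge\mu/3$ gives $\nu_i=3\tilde\mu_i+q/n$. The algorithms also know the numerical parameters. We call a model and task *admissible* if they are consistent with these parameters and with $\nu$.

Our benchmark is the best bounded head on the true model. Let $D=\mathrm{diag}(\nu)$, fix a constant $\Lambda\ge4$, and set
$$h^\star=\min_{\|u\|_\infty\le\Lambda}\mathbb E\,(1-y\,x^\top D^{-1}Qu)_+ .$$
Here $D^{-1}Qu=D^{-1}Aw$ with $w=RA^\top u$, which is a linear head on the true topics with inverse-frequency weighting. The constraint on $u$ follows the *natural tasks* of Saunshi et al. (2021).

## 3 Unlearning

We describe a frozen base by the set of classifiers that its heads can express.

**Definition 2** (Frozen-base scheme). A scheme of width $k$ is a pair $(\mathcal A,\mathcal U)$ of randomized algorithms. The learner $\mathcal A(S)$ outputs a set $\mathcal F$ of classifiers $[n]^\ell\to\{\pm1\}$ with VC dimension at most $k$, together with arbitrary private state. Given a forget set $S_f\subseteq S$ and labelled data $\mathbb D_{\rm clf}$, the unlearner outputs $\mathcal U(S_f,\mathcal A(S),\mathbb D_{\rm clf})\in\mathcal F$.

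The scheme is *linear* if the base is a matrix $\Phi$ with at most $k$ columns, the release is $B=\Phi w$, and the classifier is $\mathrm{sign}(x^\top B)$. The architecture of Wei et al. is linear with $k=r$.

Two random variables are $(\epsilon,\delta)$-indistinguishable if the probability of every event under either one is at most $e^\epsilon$ times its probability under the other, plus $\delta$. The next definition follows Sekhari et al. (2021) and Wei et al., with classification error as the loss.

**Definition 3** (Deletion capacity). A scheme has deletion capacity $T$ if the following hold on every admissible instance.

1. With probability at least $0.9$ over $S$, for every $|S_f|\le T$ and every $\mathbb D_{\rm clf}$, the outputs
$$\mathcal U(S_f,\mathcal A(S),\mathbb D_{\rm clf})\quad\text{and}\quad\mathcal U(\emptyset,\mathcal A(S\setminus S_f),\mathbb D_{\rm clf})$$
are $(\epsilon,\delta)$-indistinguishable over the coins of $\mathcal A$ and $\mathcal U$.
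2. When $\mathbb D_{\rm clf}$ consists of $m_{\rm clf}$ independent examples of the task,
$$\mathbb E\Big[\max_{|S_f|\le T}\mathrm{err}\big(\mathcal U(S_f,\mathcal A(S),\mathbb D_{\rm clf})\big)\Big]\le h^\star+0.01 .$$

This is the realistic setting. In the naive setting, condition 1 must hold for $\mathcal F$ together with the output classifier.

## 4 Limits of Unlearning with a Frozen Base

### 4.1 Realistic Setting

**Theorem 1** (Hidden base). *There are absolute constants $c,C>0$ with the following property. Let $3\le r\le n/4$, $q\le1/3$, $1\le\ell\le L$, $k\ge1$ and $\delta\le e^{-\epsilon}/100$, and suppose that $(k\log(2\ell)+\epsilon)L\ell\le cn$. Then there is a $\nu$ such that, for all $m$ and $m_{\rm clf}$, every scheme of width $k$ with deletion capacity $T$ satisfies*
$$T\le C\,mq\,\frac{(k\log(2\ell)+\epsilon)\,L\ell}{n}.$$

The hard instances are easy to learn. They have anchor words of probability $\Omega(1/L)$ and a diagonal $R$, and for $q=1/r$ their topics are balanced within a factor $3/2$. The proof needs condition 2 only in the following weak form.

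> **(U)** On the hard instances whose two task topics have disjoint supports, unlearning any fixed set of at most $T$ positions gives error at most $0.4$ with probability at least $1/2$.

**Proof sketch.** The full proof is in Appendix A. The two task topics share a random $\rho$ fraction of their words and are otherwise disjoint. After the base is frozen, we assign each shared word to one topic at random and delete the documents that contradict this assignment. This takes $O(mq\rho L)$ deletions. What remains is an exact sample from a model with disjoint topics.

*Retraining learns the assignment.* A retrained classifier cannot tell which words used to be shared, so it must draw a $\rho$ fraction of its advantage from them. We measure this with a vector of word scores whose norm on those words is $O(\sqrt{\rho\ell/n})$.

*A frozen base cannot express it.* The set $\mathcal F$ is independent of the assignment. By chaining, none of its members with such a small score vector has correlation above $O(\sqrt{\rho\ell k\log(2\ell)/n})$ with the assignment. This is much less than $\rho$ once $\rho\gg k\ell\log(2\ell)/n$.

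### 4.2 Naive Setting

**Theorem 2** (Released base). *Under the hypotheses of Theorem 1, every scheme of width $k$ with deletion capacity $T$ in the naive setting satisfies $T\le C\,mq\,(1+\epsilon)L\ell/n$.*

An observer who sees the base can fit their own head on $O(k)$ labelled documents. These documents reveal almost none of the assignment, so the chaining step reduces to a bound for a single classifier.

### 4.3 Comparison with the Earlier Guarantee

For $L=\ell=2$, $k=r$ and constant $\epsilon$, Theorem 1 gives $O(mqr/n)$. When $n\gg r^5$, this is below the rate in Theorem 4 of Wei et al. The two statements differ in two ways.

First, let $A^S$ and $A^F$ be their original and retrained bases, and let $w^F$ be the retrained head. Their proof compares the new head with a noisy version of $(A^S)^\dagger A^Fw^F$, a reference that still depends on the original base. The released and retrained predictors are Gaussians supported on the column spans of $A^S$ and $A^F$ respectively. These laws are mutually singular whenever the spans differ.

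Second, they measure utility by entrywise parameter error, which does not control classification error. On our instances with disjoint topics, zeroing the non-anchor entries of the true predictor changes each entry by $O(1/n)$ and brings accuracy to within $0.001$ of chance.

Theorem 1 shows that no frozen-base algorithm attains their rate once the released classifier itself must be both indistinguishable and useful.

## 5 A Matching Unlearning Algorithm

The Gaussian mechanism would add noise in all $n$ directions, whereas a head can move in only $k$. We therefore place random directions in the hidden base. A head on those directions can imitate $n$-dimensional Gaussian noise whose mean is chosen afterwards.

**Lemma 1** (Steering). *Let $Z\in\mathbb R^{n\times k_0}$ have independent standard Gaussian entries, with $k_0\ge2$. There is an efficient randomized rule $\mathrm{Steer}(Z,\Delta)$ that always returns a unit vector $\omega\in\mathbb R^{k_0}$ and has the following property. For every fixed $\Delta$ with $\|\Delta\|_2\le\sqrt{k_0}/4$, the law of $Z\omega$ is within total variation distance $3e^{-k_0/32}$ of $\mathcal N(\Delta,I_n)$.*

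For a document $d$, let $a_d$ and $b_d$ be the word frequency vectors of its first and last $\lfloor L/2\rfloor$ words. Put $\tilde a_d=D^{-1/2}a_d$, and define
$$G(S)=\frac1{|S|}\sum_{d\in S}\tilde a_db_d^\top,\qquad M(S)=\frac1{|S|}\sum_{d\in S}\tilde a_d\tilde a_d^\top .$$
For a small constant $c_0$ depending only on $\Lambda$, set
$$\eta=c_0\,q\min\{1,kL\ell/n\},\quad\beta=\sqrt{\eta/L},\quad k_0=k-3r,\quad\sigma=64\Lambda\beta/\sqrt{k_0}.$$
All ties below are broken by fixed rules.

**Algorithm 1** (Learning algorithm $\mathcal A$)

1. Let $V(S)$ be the span of the top $r$ eigenvectors of $M(S)$ and the subspace that Lemma 6 computes from $G(S)$. Its dimension is at most $3r$. Let $U$ be an orthonormal basis of it.
2. Draw a standard Gaussian matrix $Z\in\mathbb R^{n\times k_0}$.
3. Freeze the base $\Phi=D^{-1/2}[\,U\mid Z\,]$, and store $G(S)$ and $|S|$.

**Algorithm 2** (Unlearning algorithm $\mathcal U$)

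1. Compute $G'=G(S\setminus S_f)$ by subtracting the forgotten documents.
2. Choose $\hat u$ with $\|\hat u\|_\infty\le\Lambda$ to minimize the hinge loss of $D^{-1/2}G'\hat u$ on $\mathbb D_{\rm clf}$.
3. Set $v=G'\hat u$, $\Delta=v-UU^\top v$ and $\omega=\mathrm{Steer}(Z,\Delta/\sigma)$.
4. Use the head $w=(U^\top v,\ \sigma\omega)$, and release $B=\Phi w$.

The base does not depend on the task. The state consists of $O(n^2+nk)$ numbers, and unlearning never reads the retained corpus.

**Theorem 3** (Utility-preserving unlearning with a linear head). *There are constants $c_0,C_0>0$, depending only on $\Lambda$, with the following property. If $k\ge6r$, $m\ge C_0L^2(n/q)^3$ and $m_{\rm clf}\ge C_0k$, then Algorithms 1 and 2 have deletion capacity*
$$T=\big\lfloor c_0\,mq\min\{1,kL\ell/n\}\big\rfloor$$
*with $\epsilon=0$ and $\delta=6e^{-k/64}$. Indistinguishability holds for the whole vector $B$.*

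In particular, let $\epsilon\le1$ and $6e^{-k/64}\le\delta\le1/300$. Wherever Theorems 1 and 3 both apply, they agree up to a factor $O(\log(2\ell))$. For short documents they agree up to a constant.

**Proof sketch.** The full proof is in Appendix B.

*Indistinguishability.* Outside the span of the topics, a document has variance $O(1/L)$ in each direction. Deleting an $\eta$ fraction of the corpus therefore moves the fitted predictor only $O(\sqrt{\eta/L})$ out of $V(S)$. Lemma 1 absorbs this residual, so the unlearned and retrained releases are close to the same Gaussian.

*Utility preservation.* The noise averages out over the $\ell$ words of a test document. Its effect on a prediction is $O\big(\sqrt{\eta n/(qkL\ell)}+\sqrt{\eta/q}\big)$, which is small by the choice of $\eta$.

The two lengths thus play different roles. Long pre-training documents make the topics harder to move by deletion, and long test documents tolerate more noise.

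**Corollary 1** (Tasks are easier than topics). *Consider the hard instances, with task topics $A_+$ and $A_-$, and let $(k+\epsilon)L^2\le cn$ and $\delta\le e^{-\epsilon}/100$. A linear scheme that must achieve $\|B-(A_+-A_-)\|_1\le1/2$ with probability $1/2$ can unlearn only $O(mq(k+\epsilon)L/n)$ documents. Under the hypotheses of Theorem 3, a linear scheme that must classify $L$-word documents can unlearn $\Omega(mqkL^2/n)$.*

*Proof.* When the topics are disjoint, such a $B$ classifies one-word documents with error at most $1/4$. So (U) holds with $\ell=1$, and Theorem 1 applies. The second claim is Theorem 3 with $\ell=L$. ∎

## 6 Related Works

**Limits of provable unlearning.** Sekhari et al. (2021) introduced deletion capacity, and Huang and Canonne (2023) determined it for convex unlearning based on differential privacy. Cherapanamjeri et al. (2025) and Radić et al. (2026) bound what an unlearner must remember. Regehr et al. (2026) give near-optimal rates for unrestricted unlearners with strongly convex losses. Like them, we use deletions that reduce different datasets to a common one. Our restriction is on the classifiers that the unlearner can output, and our bounds hold even if it stores the whole corpus.

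**Unlearning through the head.** Wei et al. (2025) is the closest work. It is the source of the question, the two release settings and the parameter $q$. Guo et al. (2020) certify removal from a linear head over a feature extractor that is public or privately trained. Gao et al. (2026) observe empirically that updating only the classifier can pass output-level evaluations. Our theorems quantify when such an update can pass every test.

**Techniques.** The test in Appendix A follows the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), which we apply to the word influences of an arbitrary classifier. Lemma 1 is related in spirit to simulating a noise distribution by selecting among pre-drawn random values, as in Feldman and Talwar (2021). The passage from bounded variance to stability under deletion in Lemma 7 is the resilience argument of Steinhardt et al. (2018).

## 7 Conclusion

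A hidden, frozen topic model can forget about $mq\cdot kL\ell/n$ documents. Head-only unlearning is thus severely limited for short documents and large vocabularies, and effective for long documents.

Several gaps remain. Our bounds differ by a factor $\log(2\ell)$, and we do not show that Theorem 2 is tight. The algorithm uses rough word frequencies, a base wider than $r$ by a constant factor, and a corpus size that we have not optimized. Finally, Definition 3 certifies one release, for a forget set chosen independently of the algorithm's coins. Many releases from one base would reveal its span, and the capacity in that regime is open.

## References

- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. COLT, 2025.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
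- V. Feldman, K. Talwar. Lossless compression of efficient private local randomizers. ICML, 2021.
- Y. Gao, A. Unal, A. Rangamani, Z. Zhu. An illusion of unlearning? Assessing machine unlearning through internal representations. arXiv:2604.08271, 2026.
- C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
- Y. Huang, C. Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023.
- Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.
- N. Saunshi, S. Malladi, S. Arora. A mathematical exploration of why language models help solve downstream tasks. ICLR, 2021.
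- A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wei, S. Malladi, S. Arora, A. Sanyal. Provable unlearning in topic modeling and downstream tasks. ICLR, 2025. arXiv:2411.12600.

## A Proofs of Theorems 1 and 2

### A.1 Preliminaries

We use three standard facts (Vershynin, 2018, Chapter 8). Throughout, $C$ denotes an absolute constant that may change from line to line.

- **Covering.** For any distribution $P$ and $0<a\le1$, a class of $\pm1$-valued functions with VC dimension at most $k$ has an $a$-cover in $L^2(P)$ of size at most $(C/a)^{Ck}$.
- **Chaining.** Let $\Psi$ be a finite set of vectors of norm at most $\kappa$ that contains $0$ and has covering numbers $\mathrm{Cov}(a)$. Let $s$ be a vector of uniform signs. With probability at least $1-2e^{-\tau^2}$,
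$$\max_{\psi\in\Psi}\langle s,\psi\rangle\le C\Big(\int_0^\kappa\sqrt{\log\mathrm{Cov}(a)}\,da+\tau\kappa\Big).$$
- **Learning.** In a class with VC dimension at most $k$, minimizing the error on $C_2k$ examples gives excess error at most $0.05$ with probability at least $0.99$. Here $C_2$ is an absolute constant.

Let $\bar k=k\log(2\ell)+\epsilon$ for Theorem 1, and $\bar k=1+\epsilon$ for Theorem 2. Set
$$N=\lfloor(n-r)/2\rfloor\in[n/4,n/2],\qquad p=10^{-3}/L,\qquad\rho=C_1\bar k\ell/N .$$
We first fix a large absolute constant $C_1$ and then choose $c$ small. Thus $\rho N/\ell$ is as large a constant as we need, while $\rho L$, $k\ell^2/N$ and $L/n$ are as small as we need.

### A.2 The Hard Instances

The vocabulary consists of $r$ anchors, $N$ pairs of words $(i,+1),(i,-1)$, and at most one unused word. There are two task topics, indexed by $y=\pm1$. Every other topic emits only its own anchor.

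For $\theta\in\{-1,0,1\}^N$ with zero set $J$, the model $\mathcal M_\theta$ is defined as follows. Topic $y$ gives

- weight $p$ to its anchor,
- weight $(1-p)/N$ to the word $(i,y\theta_i)$ for each $i\notin J$,
- weight $(1-p)/N$ to both words of each pair $i\in J$.

These weights are divided by their sum $z=1+(1-p)|J|/N$.

Each document has a single topic. Each task topic is chosen with weight $qz^L$, and each other topic with weight $(1-2q)/(r-2)$. These weights are divided by their sum $\zeta=1+2q(z^L-1)$. The task draws a uniform label $y$ and a document from topic $y$.

For $s\in\{\pm1\}^N$, the task topics of $\mathcal M_s$ are disjoint, and its word frequencies $\mu^0$ do not depend on $s$. Put $\nu_i=3\mu_i^0+q/n$.

**Lemma 2.** *Let $|J|\le2\rho N$, and let $s\in\{\pm1\}^N$ agree with $\theta$ outside $J$. Then $\mathcal M_\theta$ and $\mathcal M_s$ are admissible, and $h^\star=0$ for $\mathcal M_s$. Call a document* bad *if it has task topic $y$ and contains $(i,-ys_i)$ for some $i\in J$. A document from $\mathcal M_\theta$ is bad with probability at most $8q\rho L$. Conditioned on not being bad, it has law $\mathcal M_s$.*

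*Proof.* We have $1\le\zeta\le z^L\le e^{2\rho L}\le3/2$. So each task topic has probability at least $q$, and the word frequencies are at most $2z^L\mu^0\le\nu$. Also $\sum_i\nu_i\le4$. This proves admissibility.

In $\mathcal M_s$, take $u=4y$ on the words of topic $y$. For such a word $i$ we have $(Qu)_i=4y\mu^0_i$. Moreover $\mu^0_i\ge q/n$, so $\mu_i^0\ge\nu_i/4$. Every task document therefore has margin at least one, and $h^\star=0$.

In $\mathcal M_\theta$, the probability of task topic $y$ together with a given word sequence is $q/\zeta$ times the product of the unnormalized word weights. Hence each outcome that is not bad has $1/\zeta$ times its probability in $\mathcal M_s$, and this also holds for the other topics. The bad outcomes have total probability $1-1/\zeta\le2q(e^{2\rho L}-1)\le8q\rho L$. ∎

Since $h^\star=0$ for $\mathcal M_s$, condition 2 implies (U) by Markov's inequality.

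### A.3 The Distinguishing Test

For $u\in[-1,1]^N$, let $P_u$ be the following law on documents. Choose a uniform sequence of $\ell$ distinct pairs, and call their set $I$. For each chosen pair $i$, emit $(i,\chi_i)$, where the $\chi_i$ are independent signs with means $u_i$.

For a classifier $f$, the function $F(u)=\mathbb E_{P_u}f$ is multilinear. Define the score vector
$$\psi=\psi(f,\theta)=\int_{-1}^1(\nabla F)(t\theta)\,dt .$$

**Lemma 3.** *We have $|\partial_iF|\le\ell/N$ and $|\partial_i\partial_jF|\le\ell^2/N^2$. Moreover,*
$$\|\psi\|_2\le\pi\sqrt{\ell/N},\qquad\langle\theta,\psi\rangle=F(\theta)-F(-\theta).$$

*Proof.* The derivative $\partial_iF$ equals $\mathbb E[f\chi_i\mathbf 1_{i\in I}]$ computed with $\chi_i$ uniform. Its absolute value is thus at most $\Pr(i\in I)=\ell/N$. In the same way, $|\partial_i\partial_jF|\le\Pr(i,j\in I)\le\ell^2/N^2$ for $i\ne j$.

For $\|u\|_\infty<1$ we also have $\partial_iF=\mathbb E_{P_u}[fg_i]$, where $g_i=\mathbf 1_{i\in I}\,\chi_i/(1+\chi_iu_i)$. Given $I$, the $g_i$ are independent and centered. They are therefore orthogonal, and $\mathbb Eg_i^2=\ell/(N(1-u_i^2))$. Bessel's inequality gives
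$$\|(\nabla F)(t\theta)\|_2\le\sqrt{\ell/N}\,(1-t^2)^{-1/2}.$$
Integrating over $t$ bounds $\|\psi\|_2$. The final identity is the fundamental theorem of calculus. ∎

Set $\kappa^2=1000\rho\ell/N$. Given $s$ and $J$, let $\theta$ be $s$ with its coordinates in $J$ set to zero. We say that $f$ **passes** if
$$\|\psi_J\|_2\le\kappa\qquad\text{and}\qquad Y:=\sum_{i\in J}s_i\psi_i\ge0.1\rho .$$

**Lemma 4** (Accurate classifiers pass). *Fix $s$ and a classifier $f$ with error at most $0.45$ on $\mathcal M_s$. Put each $i$ in $J$ independently with probability $\rho$. With probability at least $0.97$, we have $\|\psi_J\|_2\le\kappa$ and $Y\ge0.11\rho$.*

*Proof.* The error bound gives $\mathbb E[f\mid y=1]-\mathbb E[f\mid y=-1]\ge0.2$. A task document contains an anchor or a repeated pair with probability at most $p\ell+\ell^2/N\le0.005$. Conditioned on containing neither, it has law $P_{ys}$. Hence $F(s)-F(-s)\ge0.18$.

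By Chebyshev's inequality, $|J|\le2\rho N$ except with probability $1/(\rho N)\le0.01$. In that case Lemma 3 gives $|F(\pm\theta)-F(\pm s)|\le2\rho\ell\le0.01$, so $\langle\theta,\psi\rangle\ge0.16$.

Let $\xi_i=\mathbf 1_{i\in J}$. By multilinearity, $\psi_i$ does not depend on $\xi_i$. Therefore
$$\mathbb E\|\psi_J\|_2^2=\rho\,\mathbb E\|\psi\|_2^2\le\pi^2\rho\ell/N,$$
and $\|\psi_J\|_2\le\kappa$ except with probability $0.01$.

Since $(1-\rho)\xi_i=(\xi_i-\rho)+\rho(1-\xi_i)$, we can write
$$(1-\rho)Y=X+\rho\langle\theta,\psi\rangle,\qquad X=\sum_i(\xi_i-\rho)s_i\psi_i .$$
It remains to bound $X$. For $j\ne i$, the score $\psi_i$ is affine in $\xi_j$, with slope
$$\gamma_{ij}=-s_j\int_{-1}^1t\,(\partial_i\partial_jF)(t\theta)\,dt .$$
This slope depends on neither $\xi_i$ nor $\xi_j$, and $|\gamma_{ij}|\le\ell^2/N^2$. Averaging over $\xi_i$ and $\xi_j$ gives
$$\mathbb E[(\xi_i-\rho)(\xi_j-\rho)\psi_i\psi_j]=\rho^2(1-\rho)^2\,\mathbb E[\gamma_{ij}\gamma_{ji}].$$
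Adding the diagonal terms, we obtain
$$\mathbb EX^2\le\rho^2\Big(\frac{\pi^2\ell}{\rho N}+\frac{\ell^4}{N^2}\Big).$$
By our choice of constants, $|X|\le0.05\rho$ except with probability $0.01$. Outside the three exceptional events, $Y\ge0.11\rho$. ∎

**Lemma 5** (A class fixed in advance fails). *Fix $\theta$ with $|J|\le2\rho N$ and a class $\mathcal F$ of VC dimension at most $k$. Let $s_J$ be uniform, and let $\bar k=k\log(2\ell)+\epsilon$. Then some $f\in\mathcal F$ passes with probability at most $0.01e^{-2\epsilon}$.*

*Proof.* If $J$ is empty, nothing passes. Otherwise, for $i\in J$, let $P^{(i)}$ draw $t$ uniformly from $[-1,1]$ and then a document from $P_{t\theta}$ conditioned on $i\in I$. Since $\theta_i=0$, we have $\psi_i=(2\ell/N)\,\mathbb E_{P^{(i)}}[f\chi_i]$.

Let $P$ be the average of the $P^{(i)}$. By Jensen's inequality,
$$\|\psi_J(f)-\psi_J(f')\|_2^2\le\frac{4\ell^2|J|}{N^2}\|f-f'\|_{L^2(P)}^2\le\ell\kappa^2\|f-f'\|_{L^2(P)}^2 .$$
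Let $\Psi$ consist of $0$ and those vectors $\psi_J(f)$, $f\in\mathcal F$, whose norm is at most $\kappa$. The covering bound gives $\mathrm{Cov}(a\kappa)\le(C\sqrt\ell/a)^{Ck}$ for $a\le1$.

Apply chaining with $\tau^2=2\epsilon+6$. Except with probability $0.01e^{-2\epsilon}$,
$$\max_{\psi\in\Psi}\langle s_J,\psi\rangle\le C\kappa\sqrt{\bar k}=C\rho\sqrt{1000/C_1}<0.1\rho .\qquad∎$$

### A.4 Proof of Theorem 1

Let $T_0=\lceil800\,mq\rho L\rceil$, which is at most $m$. We show that $T\ge T_0$ is impossible. This gives $T<800\,mq\rho L=O(mq\bar kL\ell/n)$, as required.

*The coupling.* Draw $s$ uniformly, and draw $J$ independently as in Lemma 4. Then draw an infinite independent sequence of documents from $\mathcal M_\theta$, and define three corpora:

- $S$ consists of the first $m$ documents.
- $S^+$ consists of the first $m$ documents that are not bad.
- $S^-$ consists of the first $m-T_0$ documents that are not bad.

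Draw $\mathbb D_{\rm clf}$ from the task of $\mathcal M_s$. Let $f_1$ be the result of training on $S^+$ and unlearning down to $S^-$. Whenever $S^-\subseteq S$, let $f_2$ be the result of training on $S$ and unlearning down to $S^-$. Both runs use $\mathbb D_{\rm clf}$.

*The first run passes.* The conditional law in Lemma 2 does not need the bound on $|J|$. So given $(s,J)$, the corpus $S^+$ is an independent sample from $\mathcal M_s$. Hence $(s,f_1)$ is independent of $J$. By (U) and Lemma 4,
$$\Pr(f_1\text{ passes})\ge0.5\cdot0.97>0.47 .$$

*The second run fails.* Given $\theta$, the signs $s_J$ are uniform and independent of $\mathcal A(S)$. The classifier $f_2$ lies in the class output by $\mathcal A(S)$, however the unlearner chooses it. By Lemma 5, the probability that $|J|\le2\rho N$ and $f_2$ is defined and passes is at most $0.01e^{-2\epsilon}$.

*The two runs are indistinguishable.* Let $\mathcal E$ be the event that $|J|\le2\rho N$, that $S$ contains at most $T_0$ bad documents, and that both $S$ and $S^+$ satisfy condition 1. By Chebyshev's inequality, Markov's inequality and Lemma 2,
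$$\Pr(\mathcal E^c)\le0.01+0.01+0.1+0.1=0.22 .$$
On $\mathcal E$ we have $S^-\subseteq S$. Conditioned on $s$, $J$ and all the data, both $f_1$ and $f_2$ are then $(\epsilon,\delta)$-indistinguishable from $\mathcal U(\emptyset,\mathcal A(S^-),\mathbb D_{\rm clf})$. Applying the definition twice and averaging gives
$$\Pr(f_1\text{ passes})\le0.22+e^{2\epsilon}\cdot0.01e^{-2\epsilon}+(1+e^\epsilon)\delta\le0.25. \tag{1}$$
This is a contradiction. ∎

### A.5 Proof of Theorem 2

Use the same coupling with $\bar k=1+\epsilon$. Let $\mathcal F_1$ and $\mathcal F_2$ be the classes learned from $S^+$ and $S$. Draw $C_2k$ fresh labelled documents from the task of $\mathcal M_s$, and let $I^\circ$ be the set of pairs that occur in them.

We now test a class. Select its member $f^\circ$ with the least error on the fresh documents, breaking ties by a fixed rule. The class passes if the score vector of $f^\circ$ satisfies
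$$\|\psi_J\|_2\le\kappa\qquad\text{and}\qquad\sum_{i\in J\setminus I^\circ}s_i\psi_i\ge0.1\rho .$$

For $\mathcal F_1$, condition (U) and the learning bound give $\mathrm{err}(f^\circ)\le0.45$ with probability at least $0.495$. The triple $(s,f^\circ,I^\circ)$ is independent of $J$, so Lemma 4 applies. The omitted terms have total absolute value at most $2\ell|J\cap I^\circ|/N$. Given the triple, this has mean at most $2C_2\rho k\ell^2/N\le10^{-4}\rho$, so it exceeds $0.01\rho$ with probability at most $0.01$. Thus $\mathcal F_1$ passes with probability at least $0.495\cdot0.96>0.47$.

For $\mathcal F_2$, condition on $\theta$, on $\mathcal F_2$ and on the fresh documents. This fixes $\psi$ and leaves the signs on $J\setminus I^\circ$ independent and uniform. By Hoeffding's inequality, $\mathcal F_2$ passes with probability at most
$$\exp\Big(-\frac{(0.1\rho)^2}{2\kappa^2}\Big)=\exp\Big(-\frac{C_1(1+\epsilon)}{2\cdot10^5}\Big)\le0.01e^{-2\epsilon}.$$
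In the naive setting, condition 1 applies to the classes themselves. So (1) holds with $\mathcal F_1$ in place of $f_1$, which is again a contradiction. ∎

## B Proof of Theorem 3

### B.1 Proof of Lemma 1

Let $e=\Delta/\|\Delta\|_2$, or a fixed unit vector if $\Delta=0$. Put $z=Z^\top e$, and independently draw $t\sim\mathcal N(\|\Delta\|_2,1)$. If $|t|<\|z\|_2$, return
$$\omega=\frac{t\,z}{\|z\|_2^2}+\sqrt{1-\frac{t^2}{\|z\|_2^2}}\;z^\perp,$$
where $z^\perp$ is a unit vector orthogonal to $z$, chosen as a function of $z$. Otherwise return a fixed unit vector.

The matrix $Z'=(I-ee^\top)Z$ is independent of $(z,t)$, and $\omega$ is a unit vector determined by $(z,t)$. So $Z'\omega\sim\mathcal N(0,I-ee^\top)$, independently of $t$. It follows that $te+Z'\omega\sim\mathcal N(\Delta,I)$. This vector equals $Z\omega$ whenever $|t|<\|z\|_2$.

By the Gaussian and chi-squared Chernoff bounds, that condition fails with probability at most
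$$\Pr\big(|t|\ge\sqrt{k_0}/2\big)+\Pr\big(\|z\|_2^2\le k_0/4\big)\le2\exp(-k_0/32)+\big(\exp(3/4)/4\big)^{k_0/2}\le3\exp(-k_0/32).\qquad∎$$

### B.2 Stability of the Base

Write $\|G\|_{\infty\to2}=\max_{\|u\|_\infty\le1}\|Gu\|_2$, and let $P_V^\perp$ be the projection onto the orthogonal complement of $V$.

**Lemma 6.** *Given a matrix $G$, one semidefinite program yields a subspace $V'$ of dimension at most $2r$ such that $\|P_{V'}^\perp G\|_{\infty\to2}\le2\|P_V^\perp G\|_{\infty\to2}$ for every subspace $V$ of dimension at most $r$.*

*Proof.* We use the dual form of Nesterov's (1998) theorem. It states that for every $H\succeq0$ there is a diagonal $\Theta\succeq H$ with $\operatorname{tr}\Theta\le\frac\pi2\max_{\|u\|_\infty\le1}u^\top Hu$.

Minimize $\operatorname{tr}\Theta$ over diagonal $\Theta$ and symmetric $X$, subject to
$$0\preceq X\preceq I,\qquad\operatorname{tr}(I-X)\le r,\qquad G^\top XG\preceq\Theta .$$
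Taking $X=P_V^\perp$ shows that the optimum is at most $\frac\pi2\|P_V^\perp G\|_{\infty\to2}^2$.

Let $V'$ be spanned by the eigenvectors of the optimal $X$ with eigenvalue below $1/2$. Then $\dim V'\le2r$ and $P_{V'}^\perp\preceq2X$. For $\|u\|_\infty\le1$ we get $\|P_{V'}^\perp Gu\|_2^2\le2u^\top\Theta u\le2\operatorname{tr}\Theta$. The claim follows since $\sqrt\pi\le2$. ∎

Let $V^\star$ be the column span of $D^{-1/2}A$. Let $M^\star=\mathbb E\,M(S)$ and $G^\star=\mathbb E\,G(S)=D^{-1/2}Q$. The columns of $G^\star$ lie in $V^\star$. Call $S$ *typical* if
$$\|(G(S)-G^\star)D^{-1/2}\|_F\le\sqrt\eta/L\qquad\text{and}\qquad\|M(S)-M^\star\|_F\le\sqrt\eta/L .$$
Each of these matrices is a centered average of $m$ independent matrices of Frobenius norm at most $n/q$. Its expected squared norm is therefore at most $n^2/(q^2m)$. Since $\eta\ge c_0q/n$, the assumption on $m$ makes $S$ typical with probability at least $0.999$.

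**Lemma 7.** *Let $S$ be typical, let $|S_f|\le\eta m$, and put $S'=S\setminus S_f$. For each $V\in\{V^\star,V(S),V(S')\}$,*
$$\|P_V^\perp G(S')\|_{\infty\to2}\le16\beta .$$
*Moreover, $\|G(S')-G^\star\|_{\infty\to2}\le8\sqrt\eta$.*

*Proof.* In this proof, unmarked matrix norms are $\infty\to2$ norms. Write $G=G(S)$, $M=M(S)$ and $H=\frac1m\sum_{d\in S_f}\tilde a_db_d^\top$. Then
$$G(S')=\lambda(G-H),\qquad1\le\lambda=m/|S'|\le1+2\eta\le2 .$$
For $\|u\|_\infty\le1$ we have $\|D^{1/2}u\|_2\le2$, so typicality gives $\|G-G^\star\|\le2\beta$. We also have $|b_d^\top u|\le1$. By Cauchy–Schwarz, every unit vector $g$ satisfies
$$|g^\top Hu|\le\sqrt{\eta\,g^\top Mg},\qquad|g^\top Gu|\le\sqrt{g^\top Mg}. \tag{2}$$

Suppose $g\perp V^\star$. Given $W$, the variable $g^\top\tilde a_d$ is an average of $\lfloor L/2\rfloor\ge L/3$ independent centered terms. Thus
$$g^\top M^\star g\le\frac3L\sum_i\frac{\mu_ig_i^2}{\nu_i}\le\frac3L,$$
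and so $g^\top Mg\le4/L$. By the Courant–Fischer theorem, the $(r+1)$-st largest eigenvalue of $M$ is at most $4/L$. The bound $g^\top Mg\le4/L$ therefore holds for $g\perp V(S)$ as well. By (2), $\|P_V^\perp H\|\le2\beta$ for both $V=V^\star$ and $V=V(S)$.

Next, $\|P_{V^\star}^\perp G\|\le2\beta$, so Lemma 6 gives $\|P_{V(S)}^\perp G\|\le4\beta$. Combining these bounds,
$$\|P_{V^\star}^\perp G(S')\|\le8\beta,\qquad\|P_{V(S)}^\perp G(S')\|\le12\beta .$$
Applying Lemma 6 to $G(S')$, with $V^\star$ as the competitor, gives $\|P_{V(S')}^\perp G(S')\|\le16\beta$.

Finally, Jensen's inequality gives $M^\star\preceq I$, so $M\preceq2I$. By (2),
$$\|G(S')-G\|\le2\eta\|G\|+2\|H\|\le2\sqrt2\,\eta+2\sqrt{2\eta}\le6\sqrt\eta .$$
Adding $\|G-G^\star\|\le2\sqrt\eta$ completes the proof. ∎

### B.3 Indistinguishability

Fix a typical $S$, a forget set with $|S_f|\le\eta m$, and any labelled set. The runs $\mathcal U(S_f,\mathcal A(S),\mathbb D_{\rm clf})$ and $\mathcal U(\emptyset,\mathcal A(S'),\mathbb D_{\rm clf})$ compute the same $G'$, and hence the same $v$.

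Their residuals $\Delta$ are $P^\perp_{V(S)}v$ and $P^\perp_{V(S')}v$ respectively. Neither depends on $Z$. By Lemma 7, each has norm at most $16\Lambda\beta=\sigma\sqrt{k_0}/4$. In both runs,
$$D^{1/2}B=v-\Delta+\sigma Z\omega . \tag{3}$$
By Lemma 1, both laws are within $3e^{-k_0/32}$ of $\mathcal N(v,\sigma^2I)$ in total variation. Since $k_0\ge k/2$, they are within $6e^{-k/64}$ of each other.

### B.4 Utility Preservation

Let $\tilde x=D^{-1/2}x$ and $\Sigma=\mathbb E[\tilde x\tilde x^\top]$, and write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. Let $h(v)=\mathbb E(1-y\,\tilde x^\top v)_+$, and let $\hat h$ be its empirical version on $\mathbb D_{\rm clf}$. The function $h$ is 1-Lipschitz in $\|\cdot\|_\Sigma$, and the error of the released classifier is at most $h(D^{1/2}B)$.

*Test documents.* Task topics have probability at least $q$, so under the task $(AW)_i\le\mu_i/q\le\nu_i/q$. Jensen's inequality then gives $\|\Sigma\|_{\rm op}\le1/q$. From $\mathbb E[x_i^2\mid W]\le(AW)_i/\ell+(AW)_i^2$ we get $\operatorname{tr}\Sigma\le(n/\ell+1)/q$. By the choice of $\eta$,
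$$\beta^2\|\Sigma\|_{\rm op}\le\eta\|\Sigma\|_{\rm op}\le c_0,\qquad\beta^2\operatorname{tr}\Sigma\le2c_0k. \tag{4}$$

*Fitting the head.* Let $S$ be typical and $\|u\|_\infty\le\Lambda$. The rows of $D^{-1}Q$ sum to at most one, so $\|G^\star u\|_\Sigma\le\Lambda$. By Lemma 7 and (4),
$$\|(G'-G^\star)u\|_\Sigma\le8\Lambda\sqrt{c_0},\qquad\|P_{V^\star}^\perp G'u\|_\Sigma\le16\Lambda\sqrt{c_0}.$$
So if $24\sqrt{c_0}\le1$, then for every forget set the vector $G'u$ lies in the fixed set
$$K=\{v_0+v_1:\ v_0\in V^\star,\ \|v_0\|_\Sigma\le2\Lambda,\ \|v_1\|_2\le16\Lambda\beta\}.$$
By Cauchy–Schwarz, the Rademacher complexity of the linear functions indexed by $K$ is at most
$$2\Lambda\sqrt{r/m_{\rm clf}}+16\Lambda\beta\sqrt{\operatorname{tr}\Sigma/m_{\rm clf}}=O\big(\Lambda\sqrt{k/m_{\rm clf}}\big).$$
Let $\Gamma=\sup_K|\hat h-h|$. Symmetrization and contraction give $\mathbb E\Gamma=O(\Lambda/\sqrt{C_0})$. Comparing $\hat u$ with the vector that attains $h^\star$ yields
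$$h(v)\le h^\star+8\Lambda\sqrt{c_0}+2\Gamma .$$

*The noise.* In (3), $\|\Delta\|_\Sigma\le16\Lambda\sqrt{c_0}$ and $\omega$ is a unit vector. Hence, simultaneously for all forget sets and all coins of $\mathcal U$,
$$h(D^{1/2}B)\le h^\star+24\Lambda\sqrt{c_0}+2\Gamma+\sigma\|\Sigma^{1/2}Z\|_{\rm op}.$$
The Gaussian Chevet inequality (Vershynin, 2018, Section 8.7) states that
$$\mathbb E\|\Sigma^{1/2}Z\|_{\rm op}\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{k_0\|\Sigma\|_{\rm op}}.$$
By (4), the noise term therefore has mean at most $192\Lambda\sqrt{c_0}$.

Atypical corpora add at most $0.001$ to the expected error. Altogether,
$$\mathbb E\Big[\max_{|S_f|\le\eta m}\mathrm{err}\Big]\le h^\star+216\Lambda\sqrt{c_0}+O(\Lambda/\sqrt{C_0})+0.001 .$$
Choosing $c_0$ small and then $C_0$ large makes this at most $h^\star+0.01$. ∎
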